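# Faster Separation of Cycle Inequalities in Periodic Timetabling and Tight Exponents for Their Extended Formulations

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a periodic timetabling problem with $n$ events, $m$ activities, integral time bounds, and period time $T$. We separate cycle inequalities in time $\mathcal O(Tn(m+n\log n))$, and change-cycle and flip inequalities in time $\mathcal O(T^2n(m+n\log n))$. The previous bounds were $\mathcal O(Tn^2m)$ and $\mathcal O(T^2n^2m)$. The algorithms yield extended formulations of size $\mathcal O(Tnm)$ and $\mathcal O(T^2nm)$, and we prove, without any complexity assumption, that the exponents in these two size bounds are optimal. For each of the three classes, we also show that it is weakly NP-complete to decide whether any inequality is violated. This answers a question of Borndörfer, Hoppmann, Karbstein, and Lindner.

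## 1 Introduction

The natural linear relaxation of the periodic timetabling problem allows every activity to take its minimum duration. Useful dual bounds must therefore come from branching or from cutting planes, and the most important cutting planes are indexed by the cycles of the underlying network. This makes the cost of finding a violated one a basic question.

The standard model is the periodic event scheduling problem (PESP) of Serafini and Ukovich [21]. Odijk [19] introduced the cycle inequalities and Nachtigall [18] the change-cycle inequalities. Borndörfer, Hoppmann, Karbstein, and Lindner [4] separate them in time $\mathcal O(Tn^2m)$ and $\mathcal O(T^2n^2m)$, respectively. They report that Nachtigall had claimed $\mathcal O(T(mn+n^2))$ for the second class without proof. Lindner and Liebchen [14] generalized both classes to flip inequalities, to which the second algorithm extends. To our knowledge, these are the best published running times.

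Lindner and Masing [15] showed that the flip inequalities describe the split closure. Finding a *maximally* violated inequality is NP-hard for all three classes [4, 15], and so is separation restricted to forward directed cycles [4]. The complexity of finding just some violated cycle or change-cycle inequality was left open in [4, Section 5.3].

We contribute three results, all for integral time bounds.

- We separate cycle inequalities in time $\mathcal O(Tn(m+n\log n))$, and change-cycle and flip inequalities in time $\mathcal O(T^2n(m+n\log n))$ (Theorem 6). On connected networks, this saves a factor of $\Omega(n/\log n)$.
- Deciding whether a violated inequality exists is weakly NP-complete for each class, even on series-parallel networks (Theorem 12).
- The polytope defined by the cycle inequalities has an extended formulation of size $\mathcal O(Tnm)$, and the other two have formulations of size $\mathcal O(T^2nm)$. These exponents are optimal, for sparse and dense networks and for every polynomial relation between $T$ and $n$ (Theorems 14 and 18).

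The last result also limits separation methods. It bounds the size of every reduction to shortest paths in an auxiliary graph that is fixed by the instance and has arc lengths affine in the point to be separated. This covers our algorithms and the dynamic programs of [4]. In particular, no dynamic program of this form attains Nachtigall's bound. We claim no such bound for arbitrary algorithms. Algebraic methods, like those behind the recent subcubic algorithm for all-pairs shortest paths [2], lie outside this class.

Sections 2 and 3 fix the model and the inequalities. Section 4 develops the algorithms. Section 5 proves NP-completeness by means of layered networks, which Section 6 uses again for the bounds on extended formulations.

## 2 Periodic Timetabling Model

An instance consists of a digraph $\mathcal N=(V,A)$ with $n$ *events* and $m\ge1$ *activities*, an integral *period time* $T\ge2$, and bounds $\ell,u\in\mathbb Z^A$ with $0\le\ell_a<T$ and $0\le u_a-\ell_a<T$. The algorithms of [4] need integral bounds as well, since their tables are indexed by residues. An activity is *free* if $u_a-\ell_a=T-1$.

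Let $[x]_T\in[0,T)$ be the remainder of $x$ modulo $T$. A timetable $\pi:V\to[0,T)$ gives the activity $a=(i,j)$ the *periodic slack* $y_a=[\pi_j-\pi_i-\ell_a]_T$. It is feasible if $y\le u-\ell$. With $\Gamma$ the matrix of an integral cycle basis, the periodic timetabling problem minimizes a linear function of $y$ subject to

$$\text{(PTP)}\qquad \Gamma y-T\,\Gamma z=-\Gamma\ell,\qquad 0\le y\le u-\ell,\qquad z\in\mathbb Z^A .$$

Every point of the box $Y=\{y\in\mathbb R^A\mid 0\le y\le u-\ell\}$ extends to a solution of the LP relaxation by $z=(y+\ell)/T$. The inequalities below involve only $y$, so we work in $Y$. Running times count arithmetic operations and comparisons.

An *oriented cycle* is an elementary cycle of the underlying undirected graph with a direction of traversal. Its vector $\gamma\in\{0,\pm1\}^A$ has entry $1$ on forward and $-1$ on backward activities. A *circuit* is an elementary directed cycle.

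## 3 Inequalities and Closures

Let $\bar y=u-\ell-y$. For an oriented cycle $\gamma$ and a set $F$ of its activities, called *flipped*, put

$$\alpha=\Big[-\sum_{a\notin F}\gamma_a\ell_a-\sum_{a\in F}\gamma_au_a\Big]_T,$$

$$p=\sum_{a\notin F,\ \gamma_a=1}y_a+\sum_{a\in F,\ \gamma_a=-1}\bar y_a,\qquad q=\sum_{a\notin F,\ \gamma_a=-1}y_a+\sum_{a\in F,\ \gamma_a=1}\bar y_a .$$

**Theorem 1** ([14]). *Every solution of (PTP) satisfies the flip inequality*

$$(T-\alpha)\,p+\alpha\,q\ \ge\ \alpha\,(T-\alpha). \tag{1}$$

The choice $F=\emptyset$ gives the *change-cycle inequality*. If $F$ is the set of backward activities, then $q=0$, and (1) reduces to the *cycle inequality* $p\ge\alpha$. These are inequalities (5) and (8) of [4]. A point $y\in Y$ violates (1) if and only if

$$\alpha\ne0\quad\text{and}\quad \frac p\alpha+\frac q{T-\alpha}<1. \tag{2}$$

The *surplus* of an inequality is its left-hand side minus its right-hand side.

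**Definition 2.** The *closures* $Q_{\rm cyc}$, $Q_{\rm ch}$, and $Q_{\rm flip}$ consist of the points of $Y$ that satisfy all cycle, all change-cycle, and all flip inequalities, respectively. The *separation problem* for a class is to find an inequality of the class that a given $y\in Y$ violates, or to report that there is none.

One may also admit arbitrary integral circulations $\gamma$, counting activities with multiplicity. We will see that this leaves the closures unchanged. Up to an affine isomorphism, $Q_{\rm cyc}$ is then the Chvátal closure and $Q_{\rm flip}$ the split closure of the cycle-based formulation [15, Theorems 3.1 and 3.3].

## 4 Separation Algorithms

The dynamic programs of [4] keep track of the number of activities in a walk. We drop this index and apply Dijkstra's method to pairs of an event and a residue, in the spirit of Gomory's group relaxation [10] and of odd cycle separation [3]. The resulting walks can have up to $Tn$ arcs, so we first show how to extract a violated cycle from them.

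### 4.1 Auxiliary Network

Following the arc reversal constructions of [18, 4, 14], we associate four arcs with each activity $a=(i,j)$.

| type | arc $e$ | label $g_e$ | $p_e$ | $q_e$ | use of $a$ |
|---|---|---|---|---|---|
| 1 | $(i,j)$ | $-\ell_a$ | $y_a$ | $0$ | forward |
| 2 | $(j,i)$ | $u_a$ | $\bar y_a$ | $0$ | backward, flipped |
| 3 | $(j,i)$ | $\ell_a$ | $0$ | $y_a$ | backward |
| 4 | $(i,j)$ | $-u_a$ | $0$ | $\bar y_a$ | forward, flipped |

Fix one of the three classes and let $Q$ be its closure. The network $\tilde{\mathcal N}$ has node set $V$. It contains types 1 and 2 for cycle inequalities, types 1 and 3 for change-cycle inequalities, and all types for flip inequalities.

For a multiset $W$ of arcs, let $g(W)$, $p(W)$, $q(W)$ be the sums over $W$, and let $\alpha(W)=[g(W)]_T$. The inequalities of the class correspond exactly to the circuits of $\tilde{\mathcal N}$ that use no activity twice.

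For $\rho>0$ and $\alpha\in\{0,\dots,T-1\}$, define

$$\varphi_\rho(\alpha)=\min\{\alpha,\ \rho\,(T-\alpha)\}.$$

This is a scaled Gomory mixed-integer function, see [11].

**Lemma 3.** *Let $y\in Y$ and $\rho>0$, and let $W$ be a sum of circuits of $\tilde{\mathcal N}$ with*

$$p(W)+\rho\,q(W)<\varphi_\rho(\alpha(W)). \tag{3}$$

*Then one of these circuits defines a violated inequality of the class.*

*Proof.* The value $\varphi_\rho(\alpha)$ is the minimum of $b+\rho b'$ over all integers $b,b'\ge0$ with $b-b'\equiv\alpha \pmod T$. Hence $\varphi_\rho$ is subadditive modulo $T$, and one of the circuits satisfies (3) on its own. For this circuit, $\alpha\ne0$ and

$$\frac p\alpha+\frac q{T-\alpha}\le\frac{p+\rho q}{\varphi_\rho(\alpha)}<1,$$

which is (2).

Suppose that the circuit uses an activity $a$ twice. Then it consists of two opposite arcs. The type pairs $\{1,3\}$ and $\{2,4\}$ have $\alpha=0$. The pair $\{1,2\}$ has $p=u_a-\ell_a=\alpha$. The pair $\{3,4\}$ has $\alpha=0$ or $q=u_a-\ell_a=T-\alpha$. Each case contradicts (2). $\square$

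The *covering network* has the nodes $(i,\alpha)\in V\times\{0,\dots,T-1\}$. For each arc $e=(i,j)$ of $\tilde{\mathcal N}$ and each $\alpha$, it has an arc from $(i,\alpha)$ to $(j,[\alpha+g_e]_T)$ of length $c_e=p_e+\rho q_e\ge0$. Let $d^\rho_s(i,\alpha)$ be the distance from $(s,0)$ to $(i,\alpha)$. Put $\mathcal R=\{T-1\}$ for cycle inequalities, and $\mathcal R=\{\alpha/(T-\alpha)\mid \alpha=1,\dots,T-1\}$ for the other two classes.

**Lemma 4.** *A point $y\in Y$ lies in $Q$ if and only if $d^\rho_s(s,\alpha)\ge\varphi_\rho(\alpha)$ for all $\rho\in\mathcal R$, all $s\in V$, and all residues $\alpha$.*

*Proof.* A path from $(s,0)$ to $(s,\alpha)$ shorter than $\varphi_\rho(\alpha)$ projects to a closed walk satisfying (3). Then $y\notin Q$ by Lemma 3.

Conversely, let $W$ be the circuit of a violated inequality and $\alpha=\alpha(W)$. Choose $\rho=T-1$ in the cycle class, where $q(W)=0$, and $\rho=\alpha/(T-\alpha)$ otherwise. In both cases, (2) gives $p(W)+\rho q(W)<\alpha=\varphi_\rho(\alpha)$. For any node $s$ of $W$, the circuit lifts to a path of this length from $(s,0)$ to $(s,\alpha)$. $\square$

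The same choice of $\rho$ gives (3) for a violated inequality of an integral circulation. By Lemma 3, such inequalities add nothing to the closures.

### 4.2 Shortest Paths

All $T$ copies of an arc have the same length. We exploit this with pointers, as Orlin et al. [20] do for graphs with few distinct lengths, so that the heap holds $n$ items instead of $Tn$.

For each event $i$, a list $S_i$ records the residues $\alpha$ for which $(i,\alpha)$ is *settled*, that is, has received its final distance $d(i,\alpha)$. Each arc $e=(i,j)$ of $\tilde{\mathcal N}$ points to the first entry $\alpha$ of $S_i$ for which $(j,[\alpha+g_e]_T)$ is not settled. Its *offer* is $d(i,\alpha)+c_e$. If there is no such entry, the pointer rests just behind the end of the list and the offer is $\infty$. The *key* of an event is the least offer of an entering arc.

**Algorithm 1:** Distances in the covering network

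```
Input:  root s, lengths c_e ≥ 0
Output: all distances from (s,0) and a shortest path tree

1  start with empty lists, and with infinite distances and keys
2  (j, α, δ) := (s, 0, 0)
3  loop
4      settle (j,α): set d(j,α) := δ and append α to S_j
5      update the pointers of all arcs entering or leaving j
6      update the keys of j and of its out-neighbors
7      if all keys are infinite, return
8      take an event j of least key δ and an arc e = (i,j) offering δ
9      α := [α' + g_e]_T, where e points to α'
10     record e as the tree arc entering (j,α)
```

**Lemma 5.** *Algorithm 1 computes all distances from $(s,0)$ in time $\mathcal O(T(m+n\log n))$ and space $\mathcal O(Tn+m)$.*

*Proof.* Assume inductively that nodes have been settled with correct and non-decreasing distances. Then each list is sorted by distance. The offer of $e$ is therefore the least tentative distance over all copies of $e$ that leave the settled set, and lines 8–10 perform one step of Dijkstra's algorithm. This proves correctness.

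Settling $(j,\alpha)$ affects only the pointers of arcs incident with $j$. Pointers move forward only, at most $T$ times each. We store the finite keys in a Fibonacci heap [7]. The key of $j$ is recomputed by scanning the entering arcs, and $j$ is deleted and reinserted. The offer of an arc from $j$ to another event can change only from $\infty$ to a finite value, which requires at most one insertion or decrease-key operation.

Apart from pointer moves, an iteration thus takes amortized time $\mathcal O(\deg j+\log n)$. Each event occurs in at most $T$ iterations. The lists, distances, and tree take space $\mathcal O(Tn)$, and the pointers take $\mathcal O(m)$. $\square$

### 4.3 Separation of the Three Classes

**Algorithm 2:** Separation

```
Input:  a class of inequalities and a point y ∈ Y
Output: a violated inequality of the class, or NONE

1  for each ρ ∈ R and each s ∈ V
2      run Algorithm 1 with root s and c_e = p_e + ρ q_e
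3      if d(s,α) < φ_ρ(α) for some α
4          project the tree path to (s,α) to a closed walk
5          split the walk into circuits and return one that satisfies (2)
6  return NONE
```

**Theorem 6.** *Algorithm 2 separates cycle inequalities in time $\mathcal O(Tn(m+n\log n))$. It separates change-cycle inequalities and flip inequalities in time $\mathcal O(T^2n(m+n\log n))$. It uses space $\mathcal O(Tn+m)$.*

*Proof.* Correctness follows from Lemmas 3 and 4. Algorithm 1 is called at most $|\mathcal R|\,n$ times. Lines 4 and 5 are executed at most once, and they take time linear in the length of the walk, which is at most $Tn$. $\square$

*Remark 7.* The second factor $T$ is needed only for small violations. For $0<\varepsilon\le1$, replace $\mathcal R$ by the $\mathcal O(\varepsilon^{-1}\log T)$ numbers $(1+\varepsilon)^i/T$ with $0\le i\le\lceil2\log_{1+\varepsilon}T\rceil$. Suppose that some inequality of the class has $p/\alpha+q/(T-\alpha)<1/(1+\varepsilon)$. One of these numbers $\rho$ lies between $\alpha/(T-\alpha)$ and $(1+\varepsilon)\alpha/(T-\alpha)$, and it satisfies $p+\rho q<\alpha=\varphi_\rho(\alpha)$. So the algorithm still finds a violated inequality.

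## 5 NP-Completeness

To prove that plain separation is hard, we must control all cycles of a network, including those that change direction many times. We achieve this with layered networks in which all slacks are nearly equal.

**Definition 8.** A *ring* is a digraph without parallel arcs whose nodes are partitioned into layers $V_0,\dots,V_{L-1}$, with $L\ge4$ even, such that each arc leads from some $V_i$ to $V_{i+1}$, indices taken modulo $L$. The arc is *even* or *odd* according to the parity of $i$. Each arc has a label $g_e\in\mathbb Z$ with $|g_e|\le G$, for a given integer $G\ge1$. A *round* is a circuit with exactly $L$ arcs.

Every undirected cycle of a ring has even length at least four. The number of arcs that it passes in ring direction, minus the number that it passes against it, is a multiple of $L$. Thus a cycle with at most $L$ arcs is either a round, traversed in one of its two directions, or *balanced*, meaning that this difference is zero.

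We derive two instances from a ring. In both, the activities correspond to the arcs, all activities are free, and

$$T=2L^2G .$$

The instances depend on the labels only. Arc weights $w_e$ will determine the point $y$. For a round $C$, we write $g(C)$ and $w(C)$ for the sums over its arcs.

**Lemma 9.** *In such an instance, let $0<\sigma\le(T-1)/3$ and $\sigma/2\le y_a\le3\sigma/2$ for all $a$. Then $y\in Y$, and $y$ satisfies all flip inequalities with $F\ne\emptyset$.*

*Proof.* We have $\bar y_a\ge T-1-3\sigma/2\ge\sigma/2$, so $y\in Y$. One flipped activity contributes at least $T-1-3\sigma/2$ to $p+q$. At least three further activities contribute at least $\sigma/2$ each. Hence $p+q\ge T-1$, which rules out (2). $\square$

### 5.1 Cycle Inequalities

The *first instance* uses the arcs of the ring as activities. We set $\ell_e=[1-g_e]_T$ for arcs leaving $V_0$, and $\ell_e=[-g_e]_T$ for all others.

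**Lemma 10.** *Let $|w_e|\le1/L$ and $y_e=(T-1)/L+w_e$ for all $e$. The cycle inequality of a round $C$ with $g(C)=0$ has surplus $w(C)$ at $y$. All other cycle inequalities of the first instance are satisfied.*

*Proof.* Lemma 9, with $\sigma=(T-1)/L$, covers all cycles with a backward activity. A circuit that is not a round has at least $2L$ arcs, so $p\ge L\sigma=T-1\ge\alpha$.

A round $C$ has $p=T-1+w(C)\ge T-2$ and $\alpha=[g(C)-1]_T$. Since $|g(C)|<T$, we get $\alpha=T-1$ if $g(C)=0$, and $\alpha\le T-2$ otherwise. $\square$

### 5.2 Change-Cycle and Flip Inequalities

Let $\sigma=T/(2L)=LG$. In the *second instance*, each even arc is an activity with $\ell_e=[-\sigma-g_e]_T$. Each odd arc is reversed and gets $\ell_e=[\sigma+g_e]_T$. Passing any unflipped arc in ring direction thus adds $\sigma+g_e$ to $\alpha$ modulo $T$. Let $w^0(C)$ and $w^1(C)$ be the total weights of the even and the odd arcs of $C$.

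**Lemma 11.** *Let $|w_e|\le G$ and $y_e=\sigma+w_e$ for all $e$. The change-cycle inequality of a round $C$, in either direction, has surplus*

$$g(C)^2+\Big(\frac T2-g(C)\Big)w^0(C)+\Big(\frac T2+g(C)\Big)w^1(C) \tag{4}$$

*at $y$, and $|g(C)|<T/2$. All other flip inequalities of the second instance are satisfied.*

*Proof.* By Lemma 9, it suffices to consider $F=\emptyset$. A round has $|g(C)|\le LG<T/2$ and

$$\alpha=T/2+g(C),\qquad p=T/4+w^0(C),\qquad q=T/4+w^1(C).$$

Substituting into (1) gives (4). Reversing the direction exchanges $p$ with $q$ and $\alpha$ with $T-\alpha$, which leaves (1) unchanged.

Consider any other cycle, of length $2t$. All activities point from an even to an odd layer. Hence $t$ of them are forward, $t$ are backward, and $p,q\ge t(\sigma-G)$.

If $2t\ge L+2$, then $p,q\ge(L/2+1)(L-1)G\ge L^2G/2=T/4$. The left-hand side of (1) is then at least $T^2/4\ge\alpha(T-\alpha)$.

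Otherwise the cycle is balanced, and the terms $\sigma$ in $\alpha$ cancel. Thus $\min\{\alpha,T-\alpha\}\le2tG\le t(\sigma-G)$. It follows that $p\ge\alpha$ or $q\ge T-\alpha$, and (1) holds. $\square$

**Theorem 12.** *For each of the three classes, it is weakly NP-complete to decide whether a given rational point $y\in Y$ violates some inequality of the class. This holds even for series-parallel networks in which all activities are free.*

*Proof.* A cycle with its flip set is a certificate, and Theorem 6 gives a pseudo-polynomial algorithm.

For hardness, we reduce from SUBSET SUM [9], with positive integers $s_1,\dots,s_k$ and a positive target $t$. Let $L=2k+2$. The layers $V_1,V_3,\dots,V_{2k-1}$ have two nodes each, all other layers have one, and consecutive layers are joined completely. The two arcs entering $V_{2i-1}$ have labels $s_i$ and $0$. The single arc $e^*$ entering $V_{2k+1}$ has label $-t$. All other labels are zero, and $G=\max\{s_1,\dots,s_k,t\}$.

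The underlying graph is series-parallel. A round with $g(C)=0$ exists if and only if the SUBSET SUM instance is solvable. Put $w_{e^*}=-1/T$ and $w_e=0$ otherwise, and note that every round contains $e^*$.

By Lemma 10, a cycle inequality of the first instance is violated exactly when some round has $g(C)=0$. In the second instance, (4) equals $g(C)^2-(T/2-g(C))/T$. The subtracted term lies strictly between $0$ and $1$, so this is negative exactly when $g(C)=0$. Lemma 11 gives the claim for change-cycle and flip inequalities. $\square$

By the equivalence of optimization and separation [12], linear optimization over each of the three closures is NP-hard under Turing reductions.

## 6 Extension Complexity

The *extension complexity* $\operatorname{xc}(Q)$ of a polytope $Q$ is the least number of inequalities in a linear system whose solution set projects onto $Q$. In this section, we put

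$$\kappa=1\ \text{ for } Q=Q_{\rm cyc},\qquad \kappa=2\ \text{ for } Q\in\{Q_{\rm ch},Q_{\rm flip}\}.$$

### 6.1 Upper Bounds

Shortest path separation algorithms give extended formulations, by a principle due to Martin [16].

**Definition 13.** A *path scheme* for the closure $Q$ of an instance is a digraph whose arc lengths are affine functions of $y$, such that a point $y\in Y$ lies in $Q$ if and only if the digraph has no circuit of negative length. Its *size* is its number of arcs.

**Theorem 14.** *Each closure $Q$ has a path scheme of size $\mathcal O(T^\kappa nm)$. A path scheme of size $S$ implies $\operatorname{xc}(Q)\le S+2m$. In particular, $\operatorname{xc}(Q)=\mathcal O(T^\kappa nm)$.*

*Proof.* Take one copy of the covering network for each $\rho\in\mathcal R$ and $s\in V$. In this copy, add an arc from $(s,\alpha)$ to $(s,0)$ of length $-\varphi_\rho(\alpha)$ for each $\alpha\neq0$. A negative circuit contains exactly one added arc, so this is a path scheme by Lemma 4.

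A digraph with lengths $c(y)$ has no negative circuit if and only if there are node potentials $\psi$ with $\psi_j-\psi_i\le c_e(y)$ for all arcs $e=(i,j)$. These inequalities and the $2m$ bounds of $Y$ form the required system. $\square$

The dynamic programs of [4] are path schemes in the same way. Table entries are nodes, terms of the recursion are arcs, and the final comparisons are added arcs.

### 6.2 A Rectangle Bound

Write $\langle D\rangle=\{0,\dots,D-1\}$. For $x\in\langle D\rangle^K$ and a tuple $Z=(Z_1,\dots,Z_K)$ of subsets of $\langle D\rangle$, let

$$\nu(x,Z)=|\{i\mid x_i\notin Z_i\}| .$$

The next lemma uses the covering method of Yannakakis [22] on a large-alphabet version of the unique disjointness pattern of Fiorini et al. [6]. The induction follows the plan of Kaibel and Weltge [13], with a truncation step that loses only a logarithmic factor per coordinate when $K$ is fixed.

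**Lemma 15.** *Let $D\ge2$, $K\ge1$, and $s=\lceil K\log_2D\rceil$. Suppose that a polytope $Q$ has points $y^Z$ and valid inequalities $I_x$, for all $Z$ and $x$, such that the surplus of $I_x$ at $y^Z$ is positive if $\nu(x,Z)=0$ and zero if $\nu(x,Z)=1$. Then*

$$\operatorname{xc}(Q)+1\ \ge\ \Big(\frac{D}{2s+2}\Big)^K .$$

*Proof.* Take an extended formulation with $t$ inequalities, and lift each $y^Z$ to it. By Farkas' lemma, the surplus of $I_x$ is a non-negative constant plus a non-negative combination of the $t$ surpluses. The matrix of surpluses of the $I_x$ at the $y^Z$ is therefore a sum of $t+1$ non-negative matrices of rank at most one.

The supports of these matrices are rectangles $\mathcal X\times\mathcal Z$. They cover all pairs with $\nu=0$. They are also *admissible*, meaning that they contain no pair with $\nu=1$.

For tuples of length $j\le K$, define the *mass* of a rectangle as $2^{-Dj}$ times its number of pairs with $\nu=0$. Let $b_j$ be the largest mass of an admissible rectangle, so $b_0=1$. We claim that $b_j\le s\,b_{j-1}+1$.

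Let $\mathcal X\times\mathcal Z$ be admissible. Write $x=(x_1,x')$ and $Z=(Z_1,Z')$, and put

$$U(Z')=\{x_1\mid (x_1,x')\in\mathcal X\text{ for some }x'\text{ with }\nu(x',Z')=0\}.$$

Admissibility forces $U(Z')\subseteq Z_1$ for all $Z\in\mathcal Z$. Hence the members of $\mathcal Z$ with $|U(Z')|>s$ make up at most a fraction $2^{-s}$ of all tuples $Z$. They contribute mass at most $2^{-s}D^j\le1$.

For the remaining members, fix $Z_1$. The rectangle

$$\{x'\mid (x_1,x')\in\mathcal X\text{ for some }x_1\in Z_1\}\times\{Z'\mid (Z_1,Z')\in\mathcal Z\}$$

is admissible for length $j-1$. Each remaining pair with this $Z_1$ and with $\nu=0$ projects to a pair $(x',Z')$ of this rectangle with $\nu=0$. At most $s$ pairs have the same projection, because $x_1\in U(Z')$. Averaging over $Z_1$ bounds their mass by $s\,b_{j-1}$, which proves the claim.

Thus $b_K\le(s+1)^K$. All pairs together have mass $(D/2)^K$, and the lemma follows. $\square$

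### 6.3 Reading the Digits of a Parameter

We will describe rings by programs. A *program* is a list of instructions acting on registers with finite ranges, and a *state* is a content of all registers. An instruction is a set of *transitions* between states. If it *guesses* a value, it has one transition per state and guess. Transitions that would leave the range of a register are omitted. An *idle* instruction keeps the state.

A *run* is a sequence of consecutive transitions, one from each instruction. To execute a program *backwards*, reverse the order of its instructions and the direction of its transitions.

In (4), the label sum of a round multiplies the weights of its arcs. We use this to let a program learn the digits of that sum while it stores only one small counter. The recursion below, with one forward and one reversed copy, adapts the parametric shortest path constructions of Carstensen [5] and of Mulmuley and Shah [17], see also [8]. We need two additional properties: the base is linear in the number of digit values, and the optimal cost is the same for all digit strings.

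Fix integers $k,E\ge1$, and put $B=14kE$ and $\beta_j=B^{k-j}$. Consider a parameter

$$\lambda=\sum_{j=1}^kX_j\beta_j\qquad\text{with digits }X_j\in\langle E\rangle. \tag{5}$$

Let $\lambda_j=\sum_{i>j}X_i\beta_i$. Then $\lambda_0=\lambda$ and $\lambda_k=0$, and downward induction gives $0\le\lambda_j\le E\beta_j/B$. Set $X_0=0$.

For $0\le j\le k$ and $|\delta|\le5\beta_j/B$, we define a program $P_j(\delta)$. Its only register is a *counter* $R\in\{0,\dots,kE\}$, and its transitions have costs that are polynomials in $\lambda$. The program $P_0(\delta)$ is one idle instruction of cost $\lambda^2+\delta R\lambda$. For $j\ge1$ and $\beta=\beta_j$, the program $P_j(\delta)$ consists of five steps, in which $R$ is the current counter.

1. Idle, at cost $\delta\beta R^2/2$.
2. Execute $P_{j-1}(4\beta+2\delta)$ with all costs halved.
3. Guess $v\in\langle E\rangle$ and add it to the counter, at cost $(\beta^2+\delta\beta/2)\,v^2$.
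4. Execute $P_{j-1}(-4\beta)$ backwards with all costs halved.
5. Idle, at cost $-\delta\beta R^2/2$.

The recursion is well defined because $|4\beta+2\delta|\le5\beta=5\beta_{j-1}/B$. The guess in step 3 has *level* $j$. A run is *correct for $\lambda$* if, for every $i$, all its guesses of level $i$ equal $X_i$.

**Lemma 16.** *Let $\lambda$ be as in (5). The program $P_k(0)$ has a correct run that starts at $R=0$. Every correct run has cost $0$, and every other run has cost at least $1/2$.*

*Each transition has a cost $a\lambda^2+b\lambda+c$ with $|b|\le B^k$ and $|c|\le B^{2k}$. The coefficients $a$ sum to $1$ along every run, and the number of instructions depends only on $k$.*

*Proof.* Put $\Phi_j=\lambda_j^2+\delta R\lambda_j$. We prove the following for runs of $P_j(\delta)$ that start at $R$.

(i) A correct run ends at $R+X_j$ and costs $\Phi_j$. It exists if $R\le(k-j)E$.

(ii) Every other run costs at least $\Phi_j+\beta_j^2/2$.

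Both statements are clear for $j=0$. Let $j\ge1$ and consider a run from $R$ to $R'$. Its step 2 is a run of $P_{j-1}$ starting at $R$. Its step 4 is the reverse of a run of $P_{j-1}$ starting at $R'$.

Suppose first that both subruns are correct. Then $R+X_{j-1}+v=R'+X_{j-1}$, so $R'=R+v$. By induction, the total cost is

$$\lambda_{j-1}^2+\big((2\beta+\delta)R-2\beta R'\big)\lambda_{j-1}+\beta^2v^2+\frac{\delta\beta}2\big(R^2+v^2-R'^2\big)
=(\lambda_{j-1}-\beta v)^2+\delta R\,(\lambda_{j-1}-\beta v).$$

With $e=X_j-v$, we have $\lambda_{j-1}-\beta v=\beta e+\lambda_j$. The cost therefore equals

$$\Phi_j+\beta^2e^2+\beta e\,(2\lambda_j+\delta R).$$

Here $|2\lambda_j+\delta R|\le7kE\beta/B=\beta/2$. So the cost is $\Phi_j$ for $e=0$ and at least $\Phi_j+\beta^2/2$ for $e\ne0$.

Suppose next that a subrun is not correct. We have $\lambda_{j-1}\le E\beta$, and both subprograms have parameters of absolute value at most $5\beta$. By induction, steps 2 and 4 together cost at least

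$$\beta_{j-1}^2/4-5kE^2\beta^2\ \ge\ 44k^2E^2\beta^2 .$$

Since $|\delta|\le\beta$, steps 1, 3, and 5 together cost at least $-k^2E^2\beta^2/2$. Moreover, $\Phi_j\le\beta^2$. This proves (ii).

If $R\le(k-j)E$, then correct runs of the two subprograms exist from $R$ and from $R+X_j$. The guess $v=X_j$ joins their ends. This completes (i). For $j=k$, we have $\Phi_k=0$ and $\beta_k=1$, which gives the first part of the lemma.

The parameter $\lambda$ occurs only in the $2^k$ copies of $P_0$, each scaled by $2^{-k}$. Hence the coefficients $a$ sum to $1$, and $|b|\le5B^{k-1}kE\le B^k$. The remaining costs are bounded in absolute value by $2k^2E^2\beta_1^2\le B^{2k}$. The number of instructions is $2^{k+2}-3$. $\square$

### 6.4 Lower Bounds

We now encode every $x\in\langle D\rangle^K$ by a round in which any two coordinates of $x$ are visible together on some arc. Repeated guesses of one value are kept consistent by one linear equation and strict convexity. This is the principle behind Behrend's average-free sets, which Abboud et al. [1] use for the same purpose.

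**Lemma 17.** *Fix one of the three closures and integers $h,d\ge0$ and $k\ge1$. Put $K=2h+3d+\kappa k$. For every $D\ge2$, there is an instance with free activities and*

$$n=\mathcal O(D^{h+d+6}),\qquad m=\mathcal O(D^{h+2d+6}),\qquad T=\mathcal O(D^k)$$

*whose closure satisfies the hypothesis of Lemma 15. The constants depend only on $h$, $d$, and $k$.*

*Proof.* We distribute the $K$ coordinates of $x$ as follows.

- Each of $h$ *track cells* holds two coordinates $(a_i,s_i)$.
- Each of $k$ *digit cells* holds a coordinate $t_j$ and, if $\kappa=2$, a second coordinate $r_j$.
- The remaining coordinates form three groups $\omega^1,\omega^2,\omega^3\in\langle D\rangle^d$.

Put $M=6(h+k)$ and $E=(2M+1)D$, and take $B$ and $\beta_j$ from Section 6.3.

*The program.* The registers are $h$ *tracks* $\xi_i\in\{0,\dots,(M+1)D\}$, a *bank* with range $\langle D\rangle^d$, two *buffers* with range $\langle D\rangle^2$, and the counter. Each transition has a *label* and a *penalty*, both zero unless specified. We use three operations, each of which writes to a designated buffer.

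- *Load $r_j$.* Reset the counter and execute $P_k(0)$. One fixed instruction of level $j$, with guess $v$, also writes $v-MD$ to the second entry of the buffer.
- *Read digit cell $j$.* Guess $t\in\langle D\rangle$ and write it to the first entry of the buffer, with label $t\beta_j$ and penalty $t^2$. If $\kappa=2$, then load $r_j$.
- *Read track cell $i$ for the $l$-th time.* Guess $s\in\langle D\rangle$, write $(\xi_i-(l-1)s,\ s)$ to the buffer, and then add $s$ to $\xi_i$. The penalty is $s^2$.

The program has three phases. Each phase goes through all ordered pairs of cells, including pairs of equal cells. For each pair, it reads the two cells into the two buffers and then executes an idle instruction, called a *display*. The phase ends with a *switch*, which replaces the bank by an arbitrary element of $\langle D\rangle^d$. Altogether, each cell is read $M$ times.

After the third phase, every cell is *closed*.

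- For track cell $i$, guess $s\in\langle D\rangle$ and subtract $Ms$ from $\xi_i$, with penalty $-Ms^2$.
- For digit cell $j$, guess $t\in\langle D\rangle$, with label $-Mt\beta_j$ and penalty $-Mt^2$. If $\kappa=2$, load $r_j$ once more, and execute an idle instruction with label $(r+MD)\beta_j$, where $r$ is the loaded value.

A last instruction resets the buffers and the counter to zero.

*The ring.* Place an even layer, a copy of the state set, in front of each instruction. The last instruction leads back to the first layer. For a switch, the following odd layer is another copy of the state set. Its transitions become even arcs, and the odd arcs join equal states. Every transition of any other instruction becomes a path of two arcs through a node of its own. Labels and penalties are put on the even arcs.

The rounds of this ring are the runs that end in their initial state. There are $\mathcal O(D^{h+d+5})$ states. A switch has $D^d$ transitions per state, and every other instruction has $\mathcal O(D)$. The number $L$ of layers does not depend on $D$, and all labels are bounded in absolute value by $G=B^k$. We take the first instance of Section 5 if $\kappa=1$, and the second if $\kappa=2$. The bounds on $n$, $m$, and $T=2L^2G$ follow.

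*Sound rounds.* Consider a round $C$ and a cell. Let $v_1,\dots,v_M$ be the values of $s$ or $t$ guessed when the cell is read, and let $v_0$ be the value guessed when it is closed. We aim at the equation

$$v_1+\dots+v_M=Mv_0. \tag{6}$$

For a track cell it always holds, because the track returns to its initial value. For digit cell $j$, let $\Delta_j$ be the left-hand side of (6) minus the right-hand side. Then $|\Delta_j|<MD$.

If $\kappa=1$, then $g(C)=\sum_j\Delta_j\beta_j$. We call $C$ *sound* if $g(C)=0$. Since $|\Delta_j|<B$, this implies $\Delta_j=0$ for all $j$.

If $\kappa=2$, let $r_j^*$ be the value loaded when digit cell $j$ is closed. Then $\lambda=g(C)$ has the form (5), with digits

$$X_j=\Delta_j+MD+r_j^*\in\langle E\rangle .$$

We call $C$ *sound* if all its runs of $P_k(0)$ are correct for this $\lambda$. In that case, every load of $r_j$ returns $X_j-MD$. In particular, $r_j^*=X_j-MD$, so again $\Delta_j=0$.

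Thus (6) holds for all cells of a sound round. The penalties of a cell then add up to

$$\sum_{l=1}^Mv_l^2-Mv_0^2=\sum_{l=1}^M(v_l-v_0)^2 .$$

The total penalty of a sound round is therefore a non-negative integer. If it is zero, then all reads of a cell return the same values. Together with the bank contents of the three phases, these values form a vector $x\in\langle D\rangle^K$, and we say that the round *represents* $x$.

Conversely, every $x$ is represented by some round $C_x$. Start with $\xi_i=a_i$, with bank $\omega^1$, and with zero in the other registers. Always guess $s_i$ for track cell $i$ and $t_j$ for digit cell $j$. Switch to $\omega^2$, $\omega^3$, and $\omega^1$, in this order. If $\kappa=2$, use the correct runs of Lemma 16 for the digits $X_j=r_j+MD$, which are indeed the digits of $g(C_x)$.

Let $I_x$ be the cycle inequality of $C_x$ if $\kappa=1$, and its change-cycle inequality if $\kappa=2$.

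*The points.* Fix $Z$. Let $\chi_i=1$ if $x_i\notin Z_i$, and $\chi_i=0$ otherwise. Then

$$(\nu(x,Z)-1)^2=1-\sum_i\chi_i+2\sum_{i<j}\chi_i\chi_j ,$$

and each term depends on at most two coordinates.

A transition of a display shows two cells and the current group. A transition of a switch shows two groups. Hence any two coordinates are shown together by some instruction. Assign each term to one such instruction, and evaluate it on every even arc of that instruction at the values shown there. Summing up defines arc values $f_e$ with $f(C)=(\nu(x,Z)-1)^2$ for every round $C$ that represents $x$.

Choose $\theta>0$ so small that $\theta|f(C)|<1$ for all rounds. Let $\hat w_e$ be the penalty of $e$ plus $\theta f_e$. Then $\hat w$ vanishes on odd arcs, and

$$\hat w(C)\ge0\ \text{ for all sound rounds }C,\qquad \hat w(C_x)=\theta\,(\nu(x,Z)-1)^2. \tag{7}$$

If $\kappa=1$, take $w=\eta\hat w$, with $\eta>0$ so small that $|w_e|\le1/L$ for all $e$. Let $y^Z$ be the point of Lemma 10. By (7), it lies in $Q_{\rm cyc}$, and $I_x$ has surplus $\eta\theta(\nu(x,Z)-1)^2$ at it.

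If $\kappa=2$, let $J$ be the number of executions of $P_k(0)$. To each of their transitions, with cost $a\lambda^2+b\lambda+c$, give the weight $(c/T-b/2)/J$ on its even arc and $(c/T+b/2)/J$ on its odd arc. Give weight zero to all other arcs. By Lemma 16 and $T\ge32G$, all these weights are smaller than $G$ in absolute value. Add $\eta\hat w$ to obtain $w$, with $\eta>0$ so small that $|w_e|\le G$ still holds. Let $y^Z$ be the point of Lemma 11.

The two weights of a transition contribute $(b\,g(C)+c)/J$ to (4). The coefficients $a$ sum to $J$ over all executions. Hence (4) equals

$$\frac1J\sum_{\text{runs of }P_k(0)\text{ in }C}\big(\text{cost of the run at }\lambda=g(C)\big)\ +\ \eta\Big(\frac T2-g(C)\Big)\hat w(C).$$

If $C$ is not sound, the first term is at least $1/(2J)$ by Lemma 16. There are finitely many rounds, so for small $\eta$ the whole expression is positive for all such $C$. If $C$ is sound, the first term is zero and the second is non-negative by (7).

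Lemma 11 now gives $y^Z\in Q_{\rm flip}\subseteq Q_{\rm ch}$. The inequality $I_x$ is valid for both closures, and its surplus at $y^Z$ is a positive multiple of $(\nu(x,Z)-1)^2$. $\square$

**Theorem 18.** *Fix one of the three closures, and let $\tau>0$, $1\le\mu\le2$, and $\varepsilon>0$. For infinitely many $N$, there is an instance with free activities and with $n\le N$, $m\le N^\mu$, and $T\le N^\tau$ whose closure $Q$ satisfies*

$$\operatorname{xc}(Q)\ \ge\ N^{\kappa\tau+1+\mu-\varepsilon}.$$

*Thus the bounds $\mathcal O(Tnm)$ for $Q_{\rm cyc}$ and $\mathcal O(T^2nm)$ for $Q_{\rm ch}$ and $Q_{\rm flip}$ are attained up to a factor $\mathcal O(N^\varepsilon)$.*

*Proof.* For an integer $e\ge1/\tau$, put

$$d=\lfloor(\mu-1)e\rfloor,\qquad h=e-d,\qquad k=\lfloor\tau e\rfloor,\qquad N=D^{e+7}.$$

For all large $D$, the instance of Lemma 17 has $n\le N$, $m\le D^{e+d+7}\le N^\mu$, and $T\le D^{\tau e+7\tau}=N^\tau$. Its parameter $K$ satisfies

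$$K=2e+d+\kappa k\ \ge\ (\kappa\tau+1+\mu)\,e-3 .$$

Since $K$ does not depend on $D$, Lemma 15 gives $\operatorname{xc}(Q)\ge D^{K-1}=N^{(K-1)/(e+7)}$ for all large $D$. This exponent is at least $\kappa\tau+1+\mu-\varepsilon$ if $e$ is chosen large enough. $\square$

**Corollary 19.** *Let $0<\delta<1$ and $c>0$. For none of the three closures do all instances have path schemes of size $\mathcal O(T^{\kappa-\delta}(nm)^c)$, or of size $\mathcal O(T^c(nm)^{1-\delta})$. In particular, change-cycle inequalities cannot in general be separated by a path scheme of size $\mathcal O(T(mn+n^2))$.*

*Proof.* Combine Theorem 14 with Theorem 18 for $\mu=1$ and $\varepsilon=\delta$. Take $\tau>2c/\delta$ for the first bound and $\tau<\delta/c$ for the second. The last statement is a special case of the first, with $\kappa=2$. $\square$
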